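# Speedup vs. Communication: Distributed Best-Arm Identification with Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how often $M$ players must communicate in order to find the best of $K$ arms quickly, with error probability $\delta$. Let $H$ be the usual hardness of the instance and let $n$ be the logarithm of the inverse gap. For linear speedup, the known upper bound is $O(n)$ rounds, while the known lower bound never exceeds $\sqrt M$. We show that the optimal number of rounds for expected time $cH$ is $\Theta\big(1+n/(\ln(Mc)+e^{\Theta(c)})\big)$, whenever $Mc$ is at least a constant times $\ln(Kn/\delta)$. For two arms we find the exact exponent: speedup $\beta$ costs about $\max\{1,\,n(\delta/n)^{1/\beta}\}$ rounds. The strategy that attains it carries the over-exploration idea of Liu, Chen and Zhang from regret minimization to identification.

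## 1 Introduction

We study best-arm identification by $M$ players who share $K\ge2$ arms. Arm $a$ gives independent rewards in $[0,1]$ with unknown mean $\mu_a$. There is a unique best arm $a^*$, with mean $\mu^*$. Write
$$\Delta_a=\mu^*-\mu_a,\qquad \Delta=\min_{a\ne a^*}\Delta_a,\qquad H=\sum_{a\ne a^*}\frac{2}{\Delta_a^2}.$$

Play is divided into *rounds*. During a round, each player pulls arms adaptively, without seeing the others, until she chooses to wait. When all are waiting, they pool their data and either name an arm or begin another round. The duration of a round is the largest number of pulls made in it by one player. We write $\tau$ for the total duration and $R$ for the number of rounds.

This is the collaborative model of [4, 12], up to a difference of one in how rounds are counted. The players share their random bits, so we may assume that no round is empty. An immediate answer counts as one round.

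A strategy is *$\delta$-correct* if, on every instance, it stops almost surely and errs with probability at most $\delta$. Throughout, $\delta\le1/3$, and $\varepsilon\le1/4$ is the smallest gap for which efficiency is required. We put
$$n=\ln(1/\varepsilon),\qquad L=\ln(Kn/\delta).$$
One player can finish in time $O(HL)$, so *linear speedup* means time $O(HL/M)$. Our goal is to find the least $\mathbb E[R]$ that permits a given $\mathbb E[\tau]$.

### 1.1 Related Work

Hillel et al. [4] obtain linear speedup with $O(n)$ rounds. They can also use $R$ rounds at the price of a factor $\varepsilon^{-2/R}$ in time. Tao, Zhang and Zhou [12] asked for the least number of rounds that permits linear speedup. For constant $\delta$ and time $cH$, their lower bound reads
$$\Omega\left(\min\left\{\frac{n}{\ln(1+Mc\ln^2M)+\ln n},\ \frac1{\sqrt{c\ln^3M}}\right\}\right).$$
This is nearly tight when $M$ is large compared with $n$. For a given $M$, however, it stays bounded as the gap shrinks, and it says nothing when $c\ge1$. It therefore leaves open whether a fixed team needs more and more rounds on harder instances.

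Later work treats top-$m$ identification [10] and heterogeneous players [9]. In the weaker batched model, pulls cannot adapt within a round. There, three batches suffice as $\delta\to0$ on a fixed instance [5], instance-sensitive grids are known [6], and a lower bound with a $\ln n$ loss is proved in [13].

Our starting point is the work of Liu, Chen and Zhang [11] on regret with horizon $T$. They show that one communication at time $T^{1/M}$ suffices, because each isolated player has by then gathered a $1/M$ share of the necessary evidence. Their upper bound rests on a lower bound on each player's exploration. Their lower bound applies a single-player argument to one player's view between communications. We use both ideas.

We also borrow Farrell's summation over scales [3], aggressive elimination [1], the separation of exploration from verification [7], and exponential-gap elimination [8]. Lemma 7 plays the role of the distribution exchange lemma of [12].

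## 2 The Load of a Strategy

**Definition 1.** A strategy has *load* $c$ if $\mathbb E[\tau]\le cH$ on every instance with $\varepsilon\le\Delta\le\sqrt\varepsilon$. We write $R^*(c)$ for the infimum, over $\delta$-correct strategies with load $c$, of the worst value of $\mathbb E[R]$ on these instances.

The restriction $\Delta\le\sqrt\varepsilon$ strengthens our lower bounds. It also excludes instances so easy that a player's share is less than one pull. Our strategies are analyzed for all $\Delta\ge\varepsilon$.

The load is roughly the evidence, in nats, that one player has time to collect about each arm. The team collects
$$s=Mc,$$
and this cannot be much less than $\ln(n/\delta)$.

**Proposition 2.** *Let $K=2$ and $\eta\in(0,1]$, and let $\varepsilon$ be small enough in terms of $\eta$. Every $\delta$-correct strategy with load $c$ satisfies $n/\delta\le C_\eta\exp\big((1+\eta)s/(1-2\delta)\big)$.*

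## 3 Distributed Identification: A Paradox

One might expect a more reliable answer to need more communication. At a given speedup, the opposite holds.

**Example.** Three players face two arms and want to be twice as fast as the best single player. They consider three strategies.

- **(A)** Test the pooled data whenever the sample size has grown by a fixed factor close to one.
- **(B)** Let one player work alone until she is sure.
- **(C)** Let every player work until she holds about half of the necessary evidence, then test the pooled data, and repeat if needed.

Strategy A uses on the order of $n$ rounds. Strategy B uses one round but has no speedup. Strategy C uses $n^{1/2+o(1)}$ rounds when $\delta=0.1$, and no strategy does better. Yet it uses only $O(1)$ rounds when $\delta=n^{-2}$.

The reason is that the players do not know which of about $n$ scales contains the gap. A player who waits for $c$ nats of evidence has a false alarm at each scale with probability about $e^{-c}$. She can therefore pass about $e^c$ scales without help. A smaller $\delta$ increases the time that she is allowed, and so increases $c$.

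Section 4 makes this precise for two arms. Section 5 proves the lower bound and matches it for any number of arms and players. Complete proofs are in the appendices.

## 4 Over-Exploration for Identification

In this section $K=2$. Fix $\eta\in(0,1/8]$, and put $\rho=1+\eta$ and $w=e^{(1-4\eta)c}$.

**The strategy.** Players pull the two arms in pairs. A player who has pulled $k$ pairs in all has an *alarm* if the sum of her $k$ reward differences has absolute value at least $\sqrt{ck}$.

Let $m_0=1$. In round $r$, a player waits at the first total count $k\ge\rho m_{r-1}$ at which she has an alarm or has reached the *deadline* $\lceil e^wm_{r-1}\rceil$. Let $m_r$ be the largest count at the end of the round.

Suppose that the $m$ pairs pulled so far by all players have differences summing to $D$. The players answer according to the sign of $D$ if
$$|D|\ge\sqrt{m\,b(m)},\qquad\text{where}\quad b(m)=\rho\ln\frac{2\zeta(\rho)(1+\lfloor\log_\rho m\rfloor)^{\rho}}{\delta},\quad \zeta(\rho)=\sum_{j\ge1}j^{-\rho}.$$

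**Theorem 3.** *Fix $M$ and $\eta$, and let $\varepsilon$ be small enough. If $Mc\ge\rho^7L$, the strategy is $\delta$-correct, and for $\Delta\ge\varepsilon$,*
$$\mathbb E[\tau]\le(1+5\eta)cH,\qquad \mathbb E[R]\le C_{\eta,M}\Big(1+e^{-(1-4\eta)c}\ln\frac1\Delta\Big).$$

As in [11], the pooled data suffice only if every player has explored enough. The upper bound therefore depends on the following lower bound.

**Lemma 4.** *Let $k_0=c/\Delta^2$. With probability tending to one as $c\to\infty$, uniformly over instances, no player has an alarm at any count in $[\,e^{-w}\eta^2k_0/2,\ k_0/\rho^2)$.*

*Proof sketch of Theorem 3.* Far below $k_0$ alarms are rare, so most rounds multiply the count by $e^w$. By Lemma 4, all players reach about $k_0$ pairs in the same round. They then stop, holding about $Mc$ nats together. ∎

By Proposition 2 and the case $M=1$ of the next result, the least load of a single player is $(1+o(1))(1-2\delta)L$. So $\beta$ below is the speedup over the best single player.

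**Corollary 5.** *Let $K=2$, fix $M$ and $0<\beta<M$, and put $c=(1-2\delta)L/\beta$. As $\varepsilon\to0$, uniformly in $\delta$,*
$$\ln R^*(c)=\max\{0,\ \ln n-L/\beta\}+o(L).$$
*In particular, $R^*(c)=n^{1-1/\beta+o(1)}$ for fixed $\delta$ and $\beta\ge1$.*

## 5 Optimal Strategies for Every Load

We begin with the lower bound. The *coin instance* $P_\theta$ has two Bernoulli arms with means $(1+\theta)/2$ and $(1-\theta)/2$.

**Theorem 6.** *For each $\eta\in(0,1]$ there is $\kappa_\eta>0$ such that the following holds for all $M$ and $c$. If a strategy is $\delta$-correct and has load $c$ on coin instances, then on $P_\varepsilon$ or $P_{-\varepsilon}$,*
$$\mathbb E[R]\ge\frac{\kappa_\eta\,n}{\ln(2+Mc)+e^{(1+\eta)c/(1-2\delta)}}.$$

A change of measure for the whole team would put $Mc$ in the exponent. To obtain $c$, we show that few players can remain at work in a long round.

If a round starts at time $x$, a player's $i$-th pull in it occurs at time $x+i$. The round *current* at time $t$ is the one that starts at or before $t$ and ends after $t$. A player is *busy* at $t$ if she makes a pull after $t$ in that round. Let $B(t)$ be the number of busy players, so that $B(t)\ge1$ exactly when $t<\tau$.

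**Lemma 7.** *Suppose the load is $c$ and $s\ge1$. Let $\gamma\le1/100$, $A=2c/\gamma^3$ and $\theta\in[\varepsilon,\sqrt\varepsilon]$. Put $t(\theta)=\gamma^2/(M\theta^2)$ and $v(\theta)=A/\theta^2$. Then*
$$P_0\big(\text{no round ends in }(t(\theta),v(\theta)]\ \text{ and }\ B(v(\theta))>2\gamma e^A\big)\le5\gamma.$$

*Proof sketch of Theorem 6.* Under $P_0$, one of two things happens at each scale. Either a round ends nearby, or few players are busy and a random one of them stops with probability at least about $e^{-c}$. One round accounts for $O(\ln(2+s))$ scales of the first kind and about $e^c$ scales of the second. ∎

The two terms in the denominator are matched by two strategies. Below, $C_0$ is a large universal constant. Both strategies run alongside a slow uniform-sampling *fallback* (Appendix A.3), which keeps the expected time small if they fail.

### 5.1 Fixed Allocations for Light Loads

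When $c$ is small, one player learns almost nothing alone. The team can still skip about $\ln s$ scales at a time, by estimating gaps cheaply and paying for confidence only when it deletes an arm.

**Estimate and verify.** Let $\lambda=s^{1/4}$. The active set $S$ starts as all arms. Epoch $j=1,2,\dots$ has accuracy $\alpha=\lambda^{-j}$ and three rounds. All samples are fresh, and the pulls of a round are split evenly among the players.

1. Pull each active arm $\lceil1000\alpha^{-2}\ln s\rceil$ times. Shortlist the $k=\lceil|S|/s\rceil$ arms with the highest empirical means.
2. Pull each shortlisted arm $\lceil1000\alpha^{-2}\ln(ks)\rceil$ times, and let $\ell$ be the empirical best. Let $g_a$ be this empirical mean of $\ell$ minus the empirical mean of $a$ from step 1.
3. For each active $a\ne\ell$ with $g_a\ge\alpha/2$, pull $a$ and $\ell$ another $\lceil4s/g_a^2\rceil$ times each. Delete $a$ if $\ell$ leads by at least $g_a/2$ in these samples.

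Answer when one arm remains. Give up after $J=\lceil n\rceil+\lceil s\rceil+2$ epochs.

**Theorem 8.** *If $s\ge C_0L$, this strategy with its fallback is $\delta$-correct, and for $\Delta\ge\varepsilon$,*
$$\mathbb E[R]\le C\Big(1+\frac{\ln(1/\Delta)}{\ln s}\Big),\qquad \mathbb E[\tau]\le CcH+\mathbb E[R].$$

### 5.2 Local Adaptivity for Heavy Loads

When $c\ge1$, we return to over-exploration. Every player solves the same subproblem with error $e^{-\Theta(c)}$, and a vote has error $e^{-\Theta(Mc)}$. Waiting for the slowest of many players would take too long, so one player first acts as a clock.

We use median elimination [2]. Given a set $S$ and $\alpha,p\le1/2$, it makes at most $C|S|\alpha^{-2}\ln(1/p)$ pulls. With probability at least $1-p$, it returns an arm within $\alpha$ of the best in $S$.

**Clock and vote.** Let $w=\lceil e^c\rceil$, $x=C_1c$ and $p=e^{-x}$, for a large universal constant $C_1$. *Window* $j$ consists of the accuracies $2^{-i}$ with $(j-1)w<i\le jw$.

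A *pass* starts from the active set $S$ and goes through the window until the window ends or one arm remains. At accuracy $\alpha$, it picks $\ell$ by median elimination with parameters $(\alpha/4,p)$. It then pulls each remaining arm $\lceil16x\alpha^{-2}\rceil$ times and drops those that trail $\ell$ by at least $\alpha/2$.

A *run* makes independent passes until one is completed, cutting off the $i$-th after $2^i|S|x4^{(j-1)w}$ pulls. It reports the arms dropped in the completed pass.

Starting from all arms and $j=1$, the players repeat the following two-round *attempt*.

1. Player 1 makes a run. Let $t$ be its number of pulls.
2. All players make independent runs, cut off after $t$ pulls. If at least $3M/4$ finish, delete every arm reported by more than $M/2$ players and move to the next window.

Answer when one arm remains. Give up if none remains, or after $J'=\lceil50(n+s)\rceil$ attempts.

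**Theorem 9.** *If $c\ge1$ and $s\ge C_0L$, this strategy with its fallback is $\delta$-correct, and for $\Delta\ge\varepsilon$,*
$$\mathbb E[R]\le C\big(1+e^{-c}\ln(1/\Delta)\big),\qquad \mathbb E[\tau]\le CcH.$$

Together, these results determine the trade-off up to universal constant factors in time and in rounds.

**Theorem 10.** *There is a universal constant $C$ such that, if $\max(K,M^2)\le1/\varepsilon$ and $Mc\ge CL$, then*
$$\frac1C\left(1+\frac n{\ln(Mc)+e^{Cc}}\right)\le R^*(c)\le C\left(1+\frac n{\ln(Mc)+e^{c/C}}\right).$$

*Proof.* For the upper bound, apply the better of Theorems 8 and 9, with $c$ divided by a large constant. The extra term $\mathbb E[R]=O(n)$ in the time is absorbed, since $cH\ge2s/(M\varepsilon)\ge sn$ on the instances of Definition 1.

For the lower bound, add $K-2$ arms with reward zero to $P_\theta$. If $\theta^2\le\varepsilon$, the hardness is at most $2/\theta^2+8K\le10/\theta^2$. The added arms can be simulated, so we get a strategy with load $5c$ on coin instances. Now use Theorem 6 and $R\ge1$. ∎

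In particular, linear speedup takes
$$\Theta\Big(1+\frac{n}{\ln L+(Kn/\delta)^{\Theta(1/M)}}\Big)$$
rounds, which is $\Theta(1+n/\ln L)$ when $M\ge L$.

## 6 Discussion

**Regret versus identification.** In [11], the evidence collected by time $t$ is about $\ln t$ on every instance, so the meeting time $T^{1/M}$ can be fixed in advance. Here it is about $t/H$, and the players must find the meeting time themselves. The root $(n/\delta)^{1/M}$ reappears as the number of scales that they can search between meetings.

**Many arms.** Theorem 10 assumes $Mc\ge C\ln(Kn/\delta)$. Proposition 2 justifies the term $\ln(n/\delta)$, but we do not settle the regime in which $Mc$ is smaller than $\ln K$. We have found the exact constant in the exponent only for two arms.

**Form of the guarantees.** Our bounds on time and rounds hold in expectation. The strategies are correct on all instances, but they use $\varepsilon$ for tuning. A pessimistic choice of $\varepsilon$ raises the required load only through $\ln\ln(1/\varepsilon)$.

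## Appendix A: Preliminaries

Constants $C$ are universal unless they carry subscripts, and may change from line to line.

### A.1 Concentration

Let $Z_k$ be the centered sum of $k$ independent differences of two independent rewards. By Hoeffding's lemma, $\exp(yZ_k-y^2k/4)$ is a supermartingale for every real $y$. The maximal inequality gives, for either sign,
$$\Pr\Big(\max_{k\le m}\pm Z_k\ge x\Big)\le e^{-x^2/m},\qquad \Pr(\exists k\ge m:\ \pm Z_k\ge xk)\le e^{-x^2m}.\tag{A.1}$$
Call $I_j=[\rho^j,\rho^{j+1})$ a *block*. The first inequality implies
$$\Pr\big(\exists k\in I_j:\ |Z_k|\ge\sqrt{xk}\big)\le2e^{-x/\rho}.\tag{A.2}$$

### A.2 Changes of Measure

**Lemma 11.** *Let the event $E$ and the variable $Y\ge0$ be determined by random bits and at most $N$ adaptively chosen pulls. For $|\theta|\le1/2$:*

*(a) $|P_\theta(E)-P_0(E)|\le\sqrt{N\theta^2}$.*

*(b) $\mathbb E_0Y\le e^{N\theta^2}\sqrt{\mathbb E_\theta Y\cdot\mathbb E_{-\theta}Y}$.*

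*(c) If $|\theta|\le\eta/2\le1/2$, then $P_0(E)\ge P_\theta(E)^{1+1/\eta}\exp\big(-(1+\eta)^2N\theta^2/2\big)$.*

*Proof.* A pull of either arm is equivalent to a sign $\xi\in\{\pm1\}$ with mean $\theta$. By padding, we may assume that exactly $N$ signs are drawn. The likelihood ratio against $P_0$ is then $\Lambda_\theta=\prod_i(1+\theta\xi_i)$.

Part (a) is Pinsker's inequality, since each sign has divergence at most $\theta^2$.

For (b), note that $\Lambda_\theta\Lambda_{-\theta}=(1-\theta^2)^N\ge e^{-2N\theta^2}$. Apply Cauchy–Schwarz to $\mathbb E_0[Y\sqrt{\Lambda_\theta\Lambda_{-\theta}}]$.

For (c), Taylor's theorem gives
$$\mathbb E_0(1+\theta\xi)^{1+\eta}\le1+\frac{\eta(1+\eta)\theta^2}{2(1-|\theta|)}\le e^{\eta(1+\eta)^2\theta^2/2}.$$
Now use Hölder's inequality, $P_\theta(E)^{1+\eta}\le P_0(E)^\eta\,\mathbb E_0\Lambda_\theta^{1+\eta}$. ∎

Each answer is wrong for one sign of $\theta$. Applying (a) to the event of giving that answer by a fixed time, and letting $\theta\to0$, shows that every $\delta$-correct strategy satisfies
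$$P_0(\tau<\infty)\le2\delta.\tag{A.3}$$

### A.3 The Fallback

Assume $s\ge C_0L$. Any fixed polynomial in $K,n,s,1/\delta$ is then at most $e^{s/4}$, provided $C_0$ is large enough. We use this without further comment.

In stage $i=1,2,\dots$, the fallback pulls every arm $2^i$ times afresh. It answers if one empirical mean exceeds all the others by at least $\sqrt{(s+2\ln i)/2^i}$. Its pulls do not depend on the data, so any player can make them.

By (A.1), it errs with probability at most $2Ke^{-s}\le\delta/2$. Once its threshold is below $\Delta/2$, each stage answers with probability at least $1-Ke^{-s}$. Hence it stops almost surely. If $\Delta\ge\varepsilon$, the first such stage has $2^i\le Cs/\Delta^2$. Its total number of pulls $N_f$ then satisfies
$$\mathbb E[N_f^2]\le C(Ks/\Delta^2)^2,\qquad \mathbb E[\ln^2N_f]\le C(n+s)^2.\tag{A.4}$$

When a strategy runs with the fallback, the players return whichever answer comes first.

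## Appendix B: Proofs of Lemma 4, Theorem 3 and Corollary 5

Assume that arm 1 is best, so a sum of $k$ differences equals $k\Delta+Z_k$. Put $\kappa=(\eta/\rho)^2$. All sequences of differences are extended by independent samples after the strategy stops.

### B.1 Proof of Lemma 4

If $k\le\eta^2k_0$, then $k\Delta\le\eta\sqrt{ck}$. By (A.2), a given player has an alarm at such a count in a given block with probability at most
$$2e^{-(1-\eta)^2c/\rho}\le2e^{-(1-3\eta)c}.\tag{B.1}$$
If $k<k_0/\rho^2$, then $k\Delta\le\sqrt{ck}/\rho$, and the corresponding probability is at most $2e^{-\kappa c/\rho}$.

The range in the lemma meets $O_\eta(w)$ blocks below $\eta^2k_0$ and $O_\eta(1)$ blocks above it. The total probability is at most $C_\eta M(e^{-\eta c}+e^{-\kappa c/\rho})$, which tends to zero. ∎

### B.2 Proof of Theorem 3

Both $L$ and $c$ tend to infinity as $\varepsilon\to0$.

**Step 1: correctness.** List the pooled differences by round, then by player, then by time. Whether another pair is pulled depends only on earlier entries, so the list is i.i.d. By (A.2), the probability of a wrong answer is at most $\sum_{j\ge0}\delta/(\zeta(\rho)(1+j)^\rho)=\delta$. Every round is finite, so the strong law gives almost sure termination.

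**Step 2: a crude bound.** If $k\ge\rho^2k_0$, then $\sqrt{ck}\le k\Delta/\rho$. By (A.1), for $y\ge\rho^2k_0$,
$$\Pr(\text{a given player lacks an alarm at some }k\ge y)\le e^{-\kappa y\Delta^2}.\tag{B.2}$$

For $\Delta\ge\varepsilon$ and $m\Delta^2\ge1$, we have $b(m)\le\rho^2\big(L+\ln(1+\ln(m\Delta^2))+C_\eta\big)$. When $L$ is large and $m\Delta^2\ge\rho^5L$, this is at most $m\Delta^2/\rho^2$. So for $y\ge\rho^5L/\Delta^2$,
$$\Pr(\text{the pooled test fails at some }m\ge y)\le e^{-\kappa y\Delta^2}.\tag{B.3}$$

Let $Y\ge\rho^2k_0$ be the least integer such that all players have alarms at every $k\ge Y$ and the pooled test passes at every $m\ge MY$. By (B.2) and (B.3), $\mathbb E[Y^2]\le C_{\eta,M}k_0^2$.

We always have $\rho m_{r-1}\le m_r\le\max(2m_{r-1},Y)$, and round $r$ is the last if $m_{r-1}\ge Y$. Therefore
$$m_R\le4Y,\qquad \tau\le2\sum_rm_r\le CY/\eta.\tag{B.4}$$

**Step 3: bound the time.** Let $G$ be the event that

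- the conclusion of Lemma 4 holds,
- all players have alarms at every $k\ge\rho^2k_0$, and
- the pooled test passes at every $m\ge Mk_0/\rho^2$.

Since $Mc\ge\rho^7L$, Lemma 4, (B.2) and (B.3) give $\Pr(G)\to1$.

Let $r_0$ be the first round with $m_{r_0}\ge\eta^2k_0$. The rounds before it, or all rounds if it does not exist, last at most $2\rho\eta k_0$ in total. Also $m_{r_0-1}\ge e^{-w}\eta^2k_0/2$. So on $G$, from round $r_0$ onward, a player waits at a count below $k_0/\rho^2$ only at a deadline.

Thus all players finish with equal counts as long as the deadline is below $k_0/\rho^2$. In the first round from $r_0$ onward whose deadline is at least $k_0/\rho^2$, every count ends in $[k_0/\rho^2,\lceil\rho^2k_0\rceil]$, and the pooled test passes. The durations telescope, so on $G$,
$$\tau\le2\rho\eta k_0+2\lceil\rho^2k_0\rceil\le(1+4\eta)cH.$$
By (B.4) and Cauchy–Schwarz, the complement of $G$ contributes $o(cH)$ to $\mathbb E[\tau]$.

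**Step 4: count the rounds.** First consider rounds with $m_r\le\eta^2k_0$. Player 1 reaches the deadline in at most $(\ln k_0)/w$ of them. In each of the others she stops at an alarm, and these alarms lie in distinct blocks. By (B.1), their expected number is at most $C_\eta e^{-(1-3\eta)c}\ln k_0$.

The remaining rounds number at most $1+\log_\rho(4Y/(\eta^2k_0))$, whose mean is at most $C_{\eta,M}$. Substituting $\ln k_0=\ln c+2\ln(1/\Delta)$ completes the proof. ∎

### B.3 Proof of Corollary 5

The lower bound follows from Theorem 6 and $R\ge1$.

For the upper bound, name a uniformly random arm with probability $2\delta(1-\eta)$. Otherwise use Theorem 3 with error $\eta\delta$ and parameter
$$c'=\frac{L}{\beta(1+2\eta)(1+5\eta)}.$$
Since $\beta<M$, its hypothesis holds for small $\eta$ and large $L$. The total error is at most $\delta$. The load is at most $c$, because $1-2\delta(1-\eta)\le(1-2\delta)(1+2\eta)$. The expected number of rounds is at most $C_{\eta,M}(1+ne^{-(1-4\eta)c'})$, and $\eta$ is arbitrarily small. ∎

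## Appendix C: Proofs of Lemma 7 and Theorem 6

### C.1 Proof of Lemma 7

Write $t=t(\theta)$ and $v=v(\theta)$. Condition on the random bits and the history up to time $t$. This history contains at most $Mt=\gamma^2/\theta^2$ pulls.

Let $p_i^\phi$ be the conditional probability under $P_\phi$ that player $i$ makes a pull after $v$ in the round current at $t$. Put $p_i^\phi=0$ if $\tau\le t$. The players act independently until that round ends, so Markov's inequality gives
$$\mathbb E_{\pm\theta}\Big[1-\prod_i(1-p_i^{\pm\theta})\Big]\le P_{\pm\theta}(\tau>v)\le\gamma^3.$$
For each sign, the bracket exceeds $\gamma^2$ with $P_{\pm\theta}$-probability at most $\gamma$. By Lemma 11(a), it does so with $P_0$-probability at most $2\gamma$.

Outside an event of $P_0$-probability $4\gamma$, both sums $\sum_ip_i^{\pm\theta}$ are therefore at most $-\ln(1-\gamma^2)\le2\gamma^2$. Now apply Lemma 11(b) to each player separately, with $N=v$:
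$$\sum_ip_i^0\le e^A\sum_i\sqrt{p_i^\theta p_i^{-\theta}}\le2\gamma^2e^A.$$
By Markov's inequality, more than $2\gamma e^A$ players continue past $v$ with conditional probability at most $\gamma$. ∎

### C.2 Proof of Theorem 6

Put $\gamma=\eta/100$. We may increase $c$ so that $s\ge1$ and either $c\le\gamma^3/2$ or $c\ge1$. This changes the claimed bound by a factor that depends only on $\eta$. Write $\bar c=c/(1-2\delta)$, and take $A$, $t(\cdot)$ and $v(\cdot)$ from Lemma 7.

**Step 1: choose the scales.** Let
$$\mathcal I=\big[\varepsilon\sqrt{AM},\ \gamma\sqrt{\varepsilon/(AM)}\,\big].$$
Its length in the variable $\ln\theta$ is at least $n/2-C_\eta\ln(2+s)$. We may assume that this length is at least $n/4$ and that $\sqrt\varepsilon\le\eta/2$, since otherwise $R\ge1$ proves the claim.

Let $R_0$ be the number of rounds that start by time $T_0=1/(M\varepsilon^2)$. It is determined by at most $\varepsilon^{-2}$ pulls, so Lemma 11(b) gives
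$$\mathbb E_0R_0\le e\cdot\max(\mathbb E_\varepsilon R,\ \mathbb E_{-\varepsilon}R).\tag{C.1}$$
For $\theta\in\mathcal I$ we have $v(\theta)\le T_0$. We will also use that a fixed time belongs to $(a/\theta^2,b/\theta^2]$ for a set of $\ln\theta$ of length at most $\frac12\ln(b/a)$.

**Step 2: the case $c\le\gamma^3/2$.** Here $2\gamma e^A<1$. By Lemma 7 and (A.3), some round ends in $(t(\theta),v(\theta)]$ with $P_0$-probability at least $1/3-5\gamma\ge1/4$. The ratio of the endpoints is $2s/\gamma^5$. Integrating over $\ln\theta$ gives $n/16\le C_\eta\ln(2+s)\,\mathbb E_0R_0$, and (C.1) finishes this case.

**Step 3: the case $c\ge1$, at one scale.** Fix $\theta\in\mathcal I$ and write $t=t(\theta)$. Let $\theta'=\theta\sqrt{AM}/\gamma$, so that $\theta'\le\sqrt\varepsilon$ and $v(\theta')=t$. Define
$$t'=t(\theta'),\qquad Q=\min(M,e^A),\qquad u_0=\frac{\gamma^2}{Q\theta^2},\qquad u=\frac{2(1+\eta)\bar c}{\theta^2}.$$
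Then $t'<t\le u_0<u\le T_0$. Let $E_\theta$ be the event that a round ends in $(t',u_0]$. Let $G_\theta$ be the event that $E_\theta$ fails and $1\le B(t)\le Q$.

On $G_\theta$, pick uniformly one of the players who are busy at $u_0$. Let $F_\theta$ be the event that $G_\theta$ holds and this player finishes her part of the round by time $u$.

To decide $G_\theta$, reveal the history up to $t$ and then follow at most $Q$ players up to $u_0$. This takes at most $Mt+Qu_0=2\gamma^2/\theta^2$ pulls. Deciding $F_\theta$ takes at most $u$ more.

Suppose that $P_0(E_\theta)\le\gamma$. Lemma 7 at $\theta'$ and (A.3) give $P_0(G_\theta)\ge1-2\delta-6\gamma$. By Lemma 11(a), $P_\theta(G_\theta)\ge1-2\delta-8\gamma$. Markov's inequality gives
$$P_\theta(\tau>u)\le\frac{1-2\delta}{1+\eta}\le1-2\delta-\frac\eta6.\tag{C.2}$$
Hence $P_\theta(F_\theta)\ge P_\theta(G_\theta,\ \tau\le u)\ge8\gamma$. Lemma 11(c) now gives $P_0(F_\theta)\ge C_\eta^{-1}e^{-(1+\eta)^3\bar c}$.

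So, whether or not $P_0(E_\theta)\le\gamma$,
$$1\le C_\eta\Big(P_0(E_\theta)+e^{(1+\eta)^3\bar c}P_0(F_\theta)\Big).\tag{C.3}$$

**Step 4: sum over the scales.** Since $c\ge1$, we have $\ln(u_0/t')\le C_\eta\ln(2+s)$. Therefore
$$\int_{\mathcal I}P_0(E_\theta)\,d\ln\theta\le C_\eta\ln(2+s)\,\mathbb E_0R_0.$$

In each round, rank the players by finishing time, latest first, allowing infinite times and breaking ties arbitrarily. For $k\le Q$, put a mark of weight $1/k$ at the finishing time of the $k$-th player. The marks of one round have total weight at most $1+A$.

On $G_\theta$, every player who is busy at $u_0$ has rank at most $B(u_0)\le Q$. Her weight is thus at least the probability $1/B(u_0)$ that she is picked. So $P_0(F_\theta)$ is at most the expected weight of the marks in $(u_0,u]$. Both $1+A$ and $\ln(u/u_0)$ are at most $C_\eta c$, which gives
$$\int_{\mathcal I}P_0(F_\theta)\,d\ln\theta\le C_\eta c^2\,\mathbb E_0R_0.$$

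Integrating (C.3), we obtain
$$n/4\le C_\eta\big(\ln(2+s)+c^2e^{(1+\eta)^3\bar c}\big)\,\mathbb E_0R_0.$$
Finally, use (C.1) and $c^2\le C_\eta e^{\eta c}$, and replace $\eta$ by $\eta/8$. ∎

## Appendix D: Proof of Proposition 2

We may assume $s\ge1$. Put $\bar s=s/(1-2\delta)$ and $\gamma=\eta/100$. List all pulls by round and then by player. Their total number $N\le M\tau$ is a stopping time for this list. For $\theta\in[\varepsilon,\sqrt\varepsilon]$, let
$$F_\theta=\{\gamma^2/\theta^2<N\le2(1+\eta)\bar s/\theta^2\}.$$
By (A.3) and Lemma 11(a), $P_\theta(N>\gamma^2/\theta^2)\ge1-2\delta-\gamma$. Markov's inequality, as in (C.2), then gives $P_\theta(F_\theta)\ge\eta/6-\gamma$. By Lemma 11(c), $P_0(F_\theta)\ge C_\eta^{-1}e^{-(1+\eta)^3\bar s}$.

Integrating over $\ln\theta$ and using (A.3) again, we get
$$n\,e^{-(1+\eta)^3\bar s}\le C_\eta\ln(2+s)\,P_0(N<\infty)\le C_\eta\,\delta\ln(2+s).$$
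Absorb the logarithm into the exponential and replace $\eta$ by $\eta/8$. ∎

## Appendix E: Proof of Theorem 8

Put $p=s^{-2}$. In Steps 1–3 we ignore the fallback and count only epochs that begin with $a^*\in S$.

**Step 1: one epoch.** By Hoeffding's inequality, each first-round estimate errs by more than $\alpha/16$ with probability at most $p/s$. Using also Markov's inequality, the following hold together with probability at least $1-3p$:

- the first-round estimate of $a^*$ errs by at most $\alpha/16$;
- fewer than $|S|/s$ first-round estimates err by more than $\alpha/16$;
- all second-round estimates err by at most $\alpha/16$.

Call this event $\mathcal E$. On $\mathcal E$, the shortlist contains either $a^*$ or an accurately estimated arm that ranks above it. So it contains an arm of mean at least $\mu^*-\alpha/8$, and $\mu_\ell\ge\mu^*-\alpha/4$. Moreover $g_{a^*}\le\alpha/8$, so $a^*$ is not tested for deletion.

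Now let $\Delta_a\ge\alpha$. Suppose that $\mathcal E$ holds and that the first-round estimate of $a$ errs by at most $\Delta_a/16$. Then
$$g_a\ge\tfrac58\Delta_a,\qquad \mu_\ell-\mu_a\ge g_a-\tfrac18\Delta_a\ge\tfrac45g_a.$$
Thus $a$ is tested at a cost of at most $Cs/\Delta_a^2$ pulls. By (A.1), it survives the test with probability at most $e^{-s/3}$. Overall, it survives the epoch with probability at most $5p$.

Whatever happens in the first two rounds, (A.1) shows that $a^*$ is deleted with probability at most $e^{-s}$. A wrong answer therefore has probability at most $Je^{-s}\le\delta/2$ on every instance.

**Step 2: count the pulls.** Since $\ln K\le s$, we have $k\ln k\le2|S|$. So the first two rounds cost at most $C|S|\alpha^{-2}\ln s$ pulls. Any one test costs at most $40s\alpha^{-2}$.

Charge the costs of $a^*$ to another active arm. By Step 1, the expected charge to an active arm $a\ne a^*$ is at most
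$$C\alpha^{-2}\ln s+Cs/\max(\Delta_a,\alpha)^2.$$
Let $j_a$ be the first epoch with $\alpha\le\Delta_a$. Earlier epochs contribute a geometric sum of at most $Cs/\Delta_a^2$. Arm $a$ is charged in epoch $j_a+i$ with probability at most $(5p)^i$. So the later epochs contribute at most
$$C\Delta_a^{-2}\sum_{i\ge0}(5p)^i\big(\lambda^{2i+2}\ln s+s\big)\le Cs/\Delta_a^2.$$
The expected total is at most $CsH$ pulls.

**Step 3: count the epochs.** Suppose $\alpha\le\Delta/\lambda^2$. Then the first-round estimate of each suboptimal arm $a$ errs by more than $\Delta_a/16$ with probability at most $e^{-s}$. The epoch therefore deletes all suboptimal arms with probability at least $1-3p-2Ke^{-s/3}\ge1-1/e$.

The expected number of epochs is thus at most $C(1+\ln(1/\Delta)/\ln s)$. Say that the strategy *fails* if it deletes $a^*$ or gives up. For $\Delta\ge\varepsilon$, this has probability at most $(J+1)e^{-s}$.

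**Step 4: add the fallback.** In each round, make as many fallback pulls as ordinary pulls. If the strategy gives up, complete one fallback stage per round. The result is $\delta$-correct.

A round of the main strategy has at most $CKs^2$ times as many pulls as one plus the total before it. So the total number of pulls is always at most $CKs^2N_f$. Also $R\le3J+1+\log_2N_f$. By (A.4) and Cauchy–Schwarz, failure contributes at most $C\Delta^{-2}$ to the expected number of pulls and at most $C$ to $\mathbb E[R]$.

Without failure, the fallback at most doubles the pulls and adds no rounds. Finally, $\tau$ is at most the total number of pulls divided by $M$, plus $R$. ∎

## Appendix F: Proof of Theorem 9

We again ignore the fallback until the last step. Call the state $(S,j)$ *good* if $a^*\in S$ and all gaps in $S$ are at most $2^{-(j-1)w}$. The initial state is good. Put
$$H_j=\sum_{a:\ 0<\Delta_a\le2^{-(j-1)w}}\max(\Delta_a,2^{-jw})^{-2}.$$
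Summing a geometric series for each arm gives $\sum_jH_j\le CH$.

**Step 1: one run.** Suppose $a^*$ is present at accuracy $\alpha$. By (A.1), it is dropped with probability at most $p$. A given arm with $\Delta_a\ge\alpha$ is kept with probability at most $2p$.

An uncut pass uses at most $C|S|x4^{jw}$ pulls, so a run has at most $Cw$ passes. Say that a run *errs on $a^*$* if it reports $a^*$. For $a\in S$ with $\Delta_a\ge2^{-jw}$, say that it *errs on $a$* if it does not report $a$. If $a^*\in S$ and $C_1$ is large, each of these errors has probability at most
$$Cw^2p\le(2e^c)^{-4}.\tag{F.1}$$

Now let the state be good. In a pass, the cost per arm grows by a factor of four at each accuracy. While $a^*$ is present, an arm with $\Delta_a\ge\alpha$ survives each accuracy with probability at most $1/8$. So the expected number of pulls made while $a^*$ is present is at most $CxH_j$.

By Markov's inequality, a pass with budget at least $8CxH_j$ is completed with probability at least $7/8-wp\ge3/4$. The first budget is at most $4xH_j$, and the budgets double. A run therefore makes at most $CcH_j$ pulls in expectation.

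**Step 2: one attempt.** Imagine that the $M$ runs of the second round are continued to completion. Together with the clock's run, they have i.i.d. lengths. By symmetry, at least $3M/4$ of them are no longer than the clock's run with probability at least
$$\frac{\lfloor M/4\rfloor+1}{M+1}\ge\frac14.$$

If $a^*\in S$, then by (F.1) at least $M/4$ of these runs err on a given arm with probability at most $2^M(2e^c)^{-M}=e^{-s}$. Suppose this happens for no arm. Then an attempt that advances the window keeps $a^*$ and deletes every arm with $\Delta_a\ge2^{-jw}$. So the next state is good.

In particular, a wrong answer has probability at most $J'e^{-s}\le\delta/2$ on every instance.

**Step 3: sum over the windows.** Each window takes at most four attempts in expectation. Attempts made from good states thus take expected time at most $Cc\sum_jH_j\le CcH$. They occur only for $j\le1+\log_2(1/\Delta)/w$, which gives the claimed number of rounds.

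Say that the strategy *fails* if it leaves the good states or gives up. By a Chernoff bound, fewer than $J'/8$ of $J'$ attempts advance the window with probability at most $e^{-s}$. So for $\Delta\ge\varepsilon$, failure has probability at most $(KJ'+1)e^{-s}$.

**Step 4: add the fallback.** Player 1 precedes each pull of her clock run with a fallback pull, which does not count toward $t$. She ends the round if the fallback answers. If the strategy gives up, she completes the fallback in one more round.

The result is $\delta$-correct, and it always satisfies $\tau\le3N_f$ and $R\le2J'+1$. By (A.4) and Cauchy–Schwarz, failure contributes at most $C\Delta^{-2}\le CcH$ to $\mathbb E[\tau]$ and at most $C$ to $\mathbb E[R]$. Without failure, the fallback at most doubles the time and adds no rounds. ∎
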